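# Deterministic Relative Approximation of Linear Threshold Influence and of Path Sums with Bounded Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the linear threshold model, the probability that a seed set activates a node is a sum over simple paths. Chen, Yuan and Zhang proved it #P-hard to compute. Simulation estimates it only to additive error, and passing to an acyclic subgraph can lose an exponential factor. We give a deterministic fully polynomial-time approximation scheme for this probability, valid in every network and however small the probability is. The scheme applies to the simple-path sums of every nonnegative matrix of spectral radius at most one. We then treat arbitrary nonnegative weights on $n$ nodes. Their *feedback* is the largest product of the path sums from $x$ to $y$ and from $y$ to $x$. Given an upper bound $B$ on the feedback, we achieve relative error $\varepsilon$ in randomized time $(nB/\varepsilon)^{O(1)}$ and in deterministic time $(nB/\varepsilon)^{n^{o(1)}}$, up to factors polynomial in the input length. The deterministic exponent is constant if $B$ still bounds the feedback after all weights are multiplied by a fixed number greater than one.**

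***Keywords*—linear threshold model; approximate counting; derandomization; self-avoiding walks**

## I. Introduction

Influence computation asks how likely a given set of seeds is to activate each member of a social network. It underlies seed selection in the linear threshold (LT) model of Kempe, Kleinberg and Tardos [1]. Chen, Yuan and Zhang [2] showed that the exact problem is #P-hard, but that a linear recurrence solves it on directed acyclic graphs (DAGs). They built their LDAG heuristic on this recurrence, and they asked for efficient approximation algorithms for influence in general networks.

Simulation answers this question for the total spread, which is at least one. For the influence on a particular node, all the standard methods can fail. Take nodes $c_0,\dots,c_m$. Between $c_i$ and $c_{i+1}$ place two nodes that influence each other, are influenced by $c_i$, and influence $c_{i+1}$. Give every edge weight $1/2$. Then $c_0$ activates $c_m$ with probability $(3/4)^m$. The best acyclic subgraph gives $(5/8)^m$, and the linear equations on the whole graph give $1$. Simulation needs about $(4/3)^m$ runs to see one success.

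This example factors into small pieces, but a general network does not. We show that the problem is nevertheless tractable in every network, without randomness.

First, we give a deterministic fully polynomial-time approximation scheme (FPTAS) for every LT activation probability (Section III, Theorem 1). It covers the simple-path sums of all nonnegative matrices of spectral radius at most one. Where the DAG recurrence stores one number at a node, we store a short weighted list of paths. We shorten each list so that an unrestricted walk leaving the node can hardly detect the change, a condition that can be checked by matrix multiplication.

Unrestricted walks may outweigh simple paths exponentially, so this alone does not give relative error. The main step is to show that the past and the future of a path interact appreciably only at nodes where the two sums are within a polynomial factor.

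Next, we remove the spectral condition (Section IV). We introduce a parameter, the feedback, which equals one on every DAG and is at most $n^2$ when the spectral radius is at most one. A polynomial bound on the feedback suffices for a randomized polynomial-time scheme (Theorem 2).

We derandomize this scheme by a recursion in which the algorithm computes its own tests (Theorem 3). If $B$ bounds the feedback after the weights are scaled by $1+1/\xi$, the running time is $(nB/\varepsilon)^{O(4^{\sqrt{\log_2\xi}})}$. For polynomial $B$ and fixed $\xi$ this is an FPTAS. With no slack at all, the time is $\exp(n^{o(1)})$ whenever $B$ and $1/\varepsilon$ are $\exp(n^{o(1)})$. In contrast, feedback $\exp(n^c)$ makes approximation NP-hard for every fixed $c>0$.

Finally, we obtain a deterministic $(1-1/e)$-approximation for LT influence maximization with prescribed candidates and node values, where the optimum may be exponentially small (Section V).

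Our results concern worst-case complexity. The polynomials are far too large for practical use, and we report no experiments.

### A. Related work

LDAG [2] and SIMPATH [3] discard paths and have no general polynomial-time relative-error guarantee. Reverse sampling [4] is randomized and needs a number of samples inversely proportional to the probability being estimated. Liu and Tao [5] give a recent account of the known methods: simulation for the spread, and exact evaluation on DAGs. We know of no published polynomial-time relative approximation of LT activation probabilities in general networks.

In the independent cascade model the corresponding quantity is two-terminal reliability. Feng, Fu and Guo [6] recently gave a randomized scheme for it.

Randall and Sinclair [7] count self-avoiding walks on lattices by a randomized algorithm. Its time is polynomial if two such walks can be concatenated with inverse-polynomial probability. Lemma 1 plays the role of that hypothesis here. Its proof is modeled on the classical bubble bound, and the finite-memory walks of Section IV are also classical [8]. Deterministic color coding [9] approximately counts paths in time exponential in their length. Yin and Zhang [10] give deterministic schemes without degree restrictions for spin systems.

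Several of our tools have precedents. Resampling partial paths is the idea of "go with the winners" [11] and of PERM [12]. Arenas et al. [13] keep samples at each state of a dynamic program. Lokshtanov, Saurabh and Zehavi [14] randomly compress weighted set families while preserving disjointness counts, at a cost exponential in the set size. Our compression step combines kernel herding [15], a form of the Frank–Wolfe method, with exact preservation of moments as in recombination [16]. Our contributions are the choice of kernels, the localization argument that yields relative error, and the recursion of Section IV.

## II. Linear threshold model and simple-path sums

Let $V$ be a set of $n\ge2$ nodes and let $w$ be a nonnegative rational matrix indexed by $V$. We assume $w(x,x)=0$, since simple paths use no loops. The pair $(V,w)$ is an *influence graph* if $\sum_u w(u,v)\le1$ for every $v$.

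In the LT model each node draws an independent uniform threshold from $[0,1]$. The seeds $S$ start active. Any other node becomes active once the weight entering it from active nodes reaches its threshold. Write $ap(v,S)$ for the probability that $v$ is eventually active.

*Proposition 1 (Claim 2.6 of [1]):* Let each node $v$ independently keep at most one incoming edge, keeping $(u,v)$ with probability $w(u,v)$. The set reachable from $S$ along kept edges has the same distribution as the final active set.

The weight $w(\gamma)$ of a walk $\gamma$ is the product of its edge weights. Let $Z(x,y)$ be the total weight of the simple paths from $x$ to $y$, with $Z(x,x)=1$.

Merge $S$ into one node $s$ with no incoming edges and with $w(s,x)=\sum_{u\in S}w(u,x)$. At most one simple path from $s$ to $v$ is kept, so
$$ap(v,S)=Z(s,v)\qquad(v\notin S).\tag{II.1}$$
The merged matrix has column sums at most one, and hence spectral radius at most one.

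Until Section V, $w$ is any nonnegative matrix with zero diagonal. An estimate $\hat Z$ has *relative error* $\varepsilon$ if $|\hat Z-Z|\le\varepsilon Z$. We take $\varepsilon\in(0,1/2]$ rational.

*Definition 1:* The *feedback* of $w$ is $\beta(w)=\max_{x,y}Z(x,y)Z(y,x)$.

Feedback is at least one, equals one on DAGs, and is monotone in the weights.

*Lemma 1:* For all nodes $x,y,z$, we have $Z(x,y)Z(y,z)\le n\beta(w)Z(x,z)$.

**Proof.** Take simple paths $\gamma$ from $x$ to $y$ and $\eta$ from $y$ to $z$. Let $u$ be the first node of $\gamma$ that lies on $\eta$. Following $\gamma$ up to $u$ and $\eta$ afterwards gives a simple path $\pi$ from $x$ to $z$. The unused parts are simple paths from $u$ to $y$ and from $y$ to $u$. Together with $\pi$ and $u$ they determine $(\gamma,\eta)$, and the product of the weights is unchanged. Hence
$$Z(x,y)Z(y,z)\le\sum_\pi w(\pi)\sum_{u\in\pi}Z(u,y)Z(y,u)\le n\beta(w)Z(x,z).\qquad\square$$

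## III. Influence computation with relative error

We first describe a recurrence on lists and a way to keep the lists short. Both are used again in Section IV. We then prove the main theorem.

### A. A recurrence on lists

Fix a source $s$. Let $\mathcal F$ be a nonempty family of walks from $s$ that is closed under taking prefixes. Let $F_j(t)$ be the total weight of its members that have $j$ edges and end at $t$.

A *list* $\mu$ assigns nonnegative masses to finitely many walks. Its total mass is $|\mu|$, and $\mu[y]$ is the mass of its walks that contain $y$. In Algorithm 1, the list $\mu_{i,x}$ holds members of $\mathcal F$ that have $i$ edges and end at $x$.

**Algorithm 1** SWEEP$(s,\mathcal F,\ell)$, for $\ell<n$

1. Give the trivial walk $(s)$ mass one in $\mu_{0,s}$. All other lists start empty.
2. For $i=0,\dots,\ell-1$ and each nonempty list $\mu_{i,x}$:
   - (a) Choose a short list $\mu'_{i,x}$ supported on the walks of $\mu_{i,x}$.
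   - (b) For each $\gamma$ in $\mu'_{i,x}$ and each $y$ with $\gamma y\in\mathcal F$, set $\mu_{i+1,y}(\gamma y)=\mu'_{i,x}(\gamma)w(x,y)$.
3. Return $|\mu_{j,t}|$ as the estimate of $F_j(t)$, for all $j\le\ell$ and $t\in V$.

Put $\delta_{i,x}=\mu'_{i,x}-\mu_{i,x}$. For $i<j\le\ell$ define
$$\mathrm{Err}(i,x;j,t)=\sum_\eta w(\eta)\sum_\gamma\delta_{i,x}(\gamma)\,\mathbf 1[\gamma\eta\in\mathcal F],$$
where $\eta$ ranges over the walks from $x$ to $t$ with $j-i$ edges. Then
$$|\mu_{j,t}|-F_j(t)=\sum_{i<j}\sum_x\mathrm{Err}(i,x;j,t).\tag{III.1}$$
To see this, value each stored walk at its mass times the total weight of its completions to a $j$-edge member of $\mathcal F$ ending at $t$. The total value starts at $F_j(t)$ and ends at $|\mu_{j,t}|$. Step (b) preserves it, and step (a) changes it by $\mathrm{Err}(i,x;j,t)$.

Say that the run is *bounded up to step $i$* if $|\mu_{j,y}|\le3Z(s,y)$ for all $j\le i$ and all $y$.

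*Lemma 2:* Let $\theta\le1$, and suppose $F_j(t)\le2Z(s,t)$ for all $j\le\ell$ and all $t$. Suppose that, whenever the run is bounded up to step $i$,
$$|\mathrm{Err}(i,x;j,t)|\le\theta Z(s,t)/n^2\qquad\text{for all }x,j,t.$$
Then every estimate $|\mu_{j,t}|$ is within $\theta Z(s,t)$ of $F_j(t)$.

**Proof.** The run is exact and bounded at step $0$. If it is bounded up to step $j-1$, then (III.1) gives the claim for $j$. In particular $|\mu_{j,t}|\le3Z(s,t)$, so the run is bounded up to step $j$. □

### B. Compressing a list

*Lemma 3:* Let $\mu$ be a rational list of walks from $s$, with mass $m$. Let $K$ be a positive semidefinite matrix indexed by its walks, with entries in $[0,D]$. Suppose we are given a positive integer $N$ and a rational matrix $\tilde K$ within $\tau$ of $K$ in every entry. In time polynomial in $N$ and the input length, Algorithm 2 finds a list $\mu'$ on at most $nN$ of these walks such that

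- (a) $|\mu'|=m$ and $\mu'[y]=\mu[y]$ for every node $y$;
- (b) $\delta=\mu'-\mu$ satisfies $\delta^TK\delta\le(2D/N+4\tau)m^2$.

**Algorithm 2** COMPRESS$(\mu,\tilde K,N)$

1. Let $P$ be the polytope of lists $\nu$ on the walks of $\mu$ with $\nu[y]=\mu[y]$ for all $y$. Set $e_0=0$.
2. For $l=1,\dots,N$, find a vertex $\nu_l$ of $P$ minimizing $e_{l-1}^T\tilde K\nu_l$, and set $e_l=e_{l-1}+\nu_l-\mu$.
3. Return $\mu'=(\nu_1+\dots+\nu_N)/N$.

**Proof.** Every walk contains $s$, so every list in $P$ has mass $m$. As $P$ is convex, (a) holds. Apart from nonnegativity, $P$ is defined by $n$ equations, so a vertex has at most $n$ nonzero entries. An optimal vertex of a rational polytope can be found in polynomial time [17].

Since $\mu\in P$, we have $e_{l-1}^T\tilde K(\nu_l-\mu)\le0$. Also $\|e_{l-1}\|_1\le2(l-1)m$ and $\|\nu_l-\mu\|_1\le2m$. Therefore
$$e_{l-1}^TK(\nu_l-\mu)\le4\tau(l-1)m^2.$$
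The entries of $K$ lie in $[0,D]$, so $(\nu_l-\mu)^TK(\nu_l-\mu)\le2Dm^2$. Expanding $e_l^TKe_l$ and summing over $l$ gives
$$e_N^TKe_N\le2NDm^2+4\tau N^2m^2.$$
Since $\delta=e_N/N$, this proves (b). □

The numbers stay short when COMPRESS is used repeatedly in SWEEP. A vertex of $P$ solves a nonsingular $0/1$ system of order at most $n$, whose right-hand sides are among the $\mu[y]$. Its determinant has absolute value at most $n!$. One round of SWEEP therefore multiplies the common denominator of all masses by at most $N(n!)^{nN}$ times the common denominator of $w$. The total mass at step $i$ is at most $(\sum_{x,y}w(x,y))^i$.

Thus every list has at most $n^2N$ entries. Their bit lengths are polynomial in $n$, $N$ and the length of $w$, whatever matrices $\tilde K$ are used.

### C. An FPTAS for general influence graphs

*Theorem 1:* There is a deterministic algorithm that, given a nonnegative rational matrix $w$ of spectral radius at most one, computes every $Z(s,t)$ with relative error $\varepsilon$. Its running time is polynomial in the input length and $1/\varepsilon$. In particular, $ap(v,S)$ has an FPTAS in all LT influence graphs.

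**Proof.** Let $H=\sum_{j=0}^{n-1}w^j$, so that $Z\le H$ entrywise. A diagonal entry of a nonnegative matrix is at most its spectral radius. Hence $w^i(x,y)w^j(y,x)\le w^{i+j}(x,x)\le1$. Summing over $i,j$ and then applying Lemma 1 gives
$$H(x,y)H(y,x)\le n^2,\qquad Z(x,y)Z(y,z)\le n^3Z(x,z).\tag{III.2}$$

*The algorithm.* Run SWEEP with $\ell=n-1$ and with $\mathcal F$ the family of simple paths from $s$. For a path $\gamma$ ending at $x$, let $\gamma^\circ$ be its set of nodes other than $x$.

For $\gamma,\gamma'$ in $\mu_{i,x}$, let $K_y(\gamma,\gamma')$ be the total weight of the walks from $x$ to $y$ that have fewer than $n$ edges and avoid $\gamma^\circ\cup\gamma'^\circ$. We compute it exactly by deleting these nodes and summing matrix powers. Each $K_y$ is a Gram matrix, so
$$K=\sum_{y:\,H(x,y)>0}K_y/H(x,y)$$
is positive semidefinite with entries in $[0,n]$. In step (a), call COMPRESS$(\mu_{i,x},K,N)$, where
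$$\alpha=\frac{\varepsilon}{12n^7},\qquad N=\left\lceil\frac{72n^{23}}{\alpha\varepsilon^2}\right\rceil.$$
Output $\sum_j|\mu_{j,t}|$. This takes polynomial time.

It remains to verify the hypothesis of Lemma 2 with $\theta=\varepsilon/n$. Assume that the run is bounded up to step $i$.

*The mass through a node.* We claim that for all $x,z$,
$$\mu_{i,x}[z]\le\sum_{j\le i}|\mu_{j,z}|\,w^{i-j}(z,x)\le3Z(s,z)H(z,x).\tag{III.3}$$
The first inequality is immediate if $i=0$ or $x=z$. Otherwise Lemma 3(a) gives $\mu_{i,x}[z]\le\sum_u\mu_{i-1,u}[z]\,w(u,x)$, and induction on $i$ applies. The second inequality follows from boundedness.

Now fix $x,j,t$. Write $\mu,\mu',\delta$ for the lists at $(i,x)$ and their difference, and put $m=|\mu|\le3Z(s,x)$. For a walk $\eta$ from $x$, let
$$\varphi(\eta)=\sum_\gamma\delta(\gamma)\,\mathbf 1[\eta\text{ avoids }\gamma^\circ].$$
The concatenation $\gamma\eta$ is simple exactly when $\eta$ is simple and avoids $\gamma^\circ$. Therefore
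$$|\mathrm{Err}(i,x;j,t)|\le\sum_\eta w(\eta)|\varphi(\eta)|,$$
where the sum is over all simple paths from $x$ to $t$.

Call a node $y$ *near* if $H(y,x)Z(x,y)\ge\alpha$, and *far* otherwise. This distinction is used only in the analysis. The node $x$ is near. Let $\eta'$ be the prefix of $\eta$ that ends at its last near node.

*Far nodes.* If $\eta'$ avoids $\gamma^\circ$ and $\eta$ does not, then $\gamma$ contains a far node of $\eta$. Since $\mu'[z]=\mu[z]$,
$$|\varphi(\eta)-\varphi(\eta')|\le2\sum_{z\in\eta,\ z\text{ far}}\mu[z].$$
The paths $\eta$ through $z$ have total weight at most $Z(x,z)Z(z,t)$. By (III.3) and (III.2),
$$\sum_\eta w(\eta)|\varphi(\eta)-\varphi(\eta')|\le6\sum_{z\text{ far}}Z(s,z)\,H(z,x)Z(x,z)\,Z(z,t)\le6\alpha n^4Z(s,t).\tag{III.4}$$

*Near nodes.* If $y$ is near, then (III.2) gives
$$H(x,y)\le n^2/H(y,x)\le n^2Z(x,y)/\alpha.$$
So unrestricted walks from $x$ to $y$ outweigh simple paths by only a polynomial factor.

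The quantity $\delta^TK_y\delta$ equals $\sum_\zeta w(\zeta)\varphi(\zeta)^2$, summed over all walks $\zeta$ from $x$ to $y$ with fewer than $n$ edges. By Lemma 3(b), it is at most $2nH(x,y)m^2/N$. The Cauchy–Schwarz inequality now gives
$$\sum_{\zeta:\,x\to y\text{ simple}}w(\zeta)|\varphi(\zeta)|\le\sqrt{Z(x,y)\,\delta^TK_y\delta}\le mZ(x,y)\sqrt{\frac{2n^3}{\alpha N}}.$$
The completions of a prefix ending at $y$ weigh at most $Z(y,t)$ in total. Applying (III.2) twice,
$$\sum_\eta w(\eta)|\varphi(\eta')|\le3\sqrt{\frac{2n^3}{\alpha N}}\sum_{y\text{ near}}Z(s,x)Z(x,y)Z(y,t)\le3n^7\sqrt{\frac{2n^3}{\alpha N}}\,Z(s,t).\tag{III.5}$$

By the choice of $\alpha$ and $N$, each of (III.4) and (III.5) is at most $\varepsilon Z(s,t)/(2n^3)$. Lemma 2 therefore applies with $\theta=\varepsilon/n$. Summing over the $n$ path lengths gives relative error $\varepsilon$. The statement about $ap(v,S)$ follows from (II.1). □

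## IV. Path sums with bounded feedback

Theorem 1 relies on the good behavior of unrestricted walks, but simple paths can behave well when walks do not. For example, give both directions of every edge of a large square grid the weight $0.3$. The spectral radius approaches $1.2$. Yet at most $4\cdot3^{j-1}$ simple paths of length $j$ leave a node, so the feedback is bounded by a constant, even after scaling the weights by $1.1$.

In this section we assume only a bound on the feedback.

### A. Randomized algorithm

*Theorem 2:* There is a randomized algorithm that, given a nonnegative rational $w$, nodes $s,t$ and an integer $B\ge\beta(w)$, computes $Z(s,t)$ with relative error $\varepsilon$ with probability at least $3/4$. Its running time is polynomial in the input length, $B$ and $1/\varepsilon$.

**Proof.** Run SWEEP on simple paths with $\ell=n-1$. In step (a), draw $N=\lceil16n^4B^2/\varepsilon^2\rceil$ independent samples from $\mu_{i,x}/|\mu_{i,x}|$, and give each the mass $|\mu_{i,x}|/N$.

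Let $M$ be the maximum of $\mathbb E|\mu_{i,x}|^2/Z(s,x)^2$ over all $i$ and all $x$ with $Z(s,x)>0$. The lists at other nodes are empty.

Fix a target $t$ and a set $J$ of lengths. The variables $\sum_{j\in J,\,j>i}\mathrm{Err}(i,x;j,t)$, taken in the order in which the pairs $(i,x)$ are processed, are martingale differences. The completions of any one path weigh at most $Z(x,t)$, so the conditional variance is at most $|\mu_{i,x}|^2Z(x,t)^2/N$. By (III.1) and Lemma 1, the estimate $\sum_{j\in J}|\mu_{j,t}|$ is unbiased and has variance at most
$$Mn^4B^2Z(s,t)^2/N\le M\varepsilon^2Z(s,t)^2/16.$$
Applying this to all targets and all singletons $J$ gives $M\le1+M/16$, so $M\le2$. Now take $J$ to be all lengths. Chebyshev's inequality bounds the failure probability by $1/8$. Implementing the draws with polynomially many fair coins adds at most another $1/8$. □

### B. Deterministic algorithm

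*Theorem 3:* There is a deterministic algorithm that, given a nonnegative rational $w$ and integers $\xi\ge1$ and $B\ge\beta((1+1/\xi)w)$, computes every $Z(s,t)$ with relative error $\varepsilon$. Its running time is
$$(nB/\varepsilon)^{O\left(4^{\sqrt{\log_2\xi}}\right)}$$
times a polynomial in the input length.

Set $\Lambda=\lceil\log_2(nB/\varepsilon)\rceil$ and $L=5\xi\Lambda$. Call a walk *$L$-simple* if any two distinct positions at distance at most $L$ hold different nodes. Such a walk is simple if it has at most $L$ edges. Let $W(x,y)$ be the total weight of the $L$-simple walks from $x$ to $y$ with fewer than $n$ edges.

*Lemma 4:* Under the hypothesis of Theorem 3, $Z\le W\le(1+\varepsilon/2)Z$ entrywise.

**Proof.** The first inequality is clear.

A simple cycle through $y$ consists of an edge $(y,z)$ and a simple path from $z$ to $y$. Under the scaled weights these cycles weigh at most $nB$ in total. Under $w$, those with more than $L$ edges therefore weigh at most $nB(1+1/\xi)^{-L}\le nB2^{-5\Lambda}$.

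Cut a non-simple $L$-simple walk at its first repetition. It consists of a simple path to some $y$, a simple cycle through $y$ with more than $L$ edges, and an $L$-simple walk from $y$. Thus
$$W(s,t)\le Z(s,t)+nB2^{-5\Lambda}\sum_yZ(s,y)W(y,t).$$
The matrices $W$ and $Z$ have the same zero entries. Let $M$ be the largest ratio $W(s,t)/Z(s,t)$ among the other entries. Lemma 1 gives
$$M\le1+n^3B^22^{-5\Lambda}M\le1+\varepsilon M/4,$$
so $M\le1+\varepsilon/2$. □

Storing the last $L$ nodes of a walk would make the exponent at least linear in $\xi$. Instead we compress against concatenations of a few shorter simple paths, whose weights we compute recursively.

Consider the following problem COUNT$(s,\ell,A_1,\dots,A_\ell,\theta)$, where $\ell<n$, $A_p\subseteq V$ and $\theta\le1$. For every $t$, it asks for the total weight of the $L$-simple walks $s=x_0,x_1,\dots,x_\ell=t$ with $x_p\in A_p$ for all $p\ge1$. The permitted error is $\theta Z(s,t)$.

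*Lemma 5:* Assume the hypothesis of Theorem 3, and suppose we are given a rational matrix $U$ with $Z\le U\le12nBZ$ entrywise. Then COUNT with $\theta=\varepsilon/(2n)$ can be solved deterministically within the time bound of Theorem 3.

**Proof.** We describe a procedure for general $\theta$. Run SWEEP with $\mathcal F$ the family of $L$-simple walks from $s$ that have at most $\ell$ edges and respect the sets $A_p$. Lemma 4 gives $F_j(t)\le2Z(s,t)$.

*What compression must achieve.* Consider the list at $(i,x)$. Let $m$ be its mass and $\delta$ the change made to it. For a stored walk $\gamma$ and a walk $\eta$ from $x$, put $\chi(\gamma,\eta)=1$ if
$$\eta_p\ne\gamma_q\quad\text{whenever }p\ge1\text{ and }i+p-q\le L,$$
and put $\chi(\gamma,\eta)=0$ otherwise. Let $\varphi(\eta)=\sum_\gamma\delta(\gamma)\chi(\gamma,\eta)$ and $\theta'=\theta/(6n^5B^2)$. We will ensure that, for all $y$ and all $1\le h\le\min(L,\ell-i)$,
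$$\sum_{\substack{\zeta:\,x\to y\text{ simple}\\ h\text{ edges}}}w(\zeta)|\varphi(\zeta)|\le\theta'mZ(x,y).\tag{IV.1}$$

This suffices for the following reason. We have $\gamma\eta\in\mathcal F$ exactly when $\chi(\gamma,\eta)=1$ and $\eta$ meets conditions that do not involve $\gamma$. One of these conditions is that $\eta$ be $L$-simple. If such an $\eta$ has $j-i$ edges, then $\chi$ depends only on its first $h=\min(L,j-i)$ edges, which form a simple path to some node $y$. The possible remainders weigh at most $W(y,t)\le2Z(y,t)$.

If the run is bounded up to step $i$, then (IV.1) and Lemma 1 give
$$|\mathrm{Err}(i,x;j,t)|\le6\theta'\sum_yZ(s,x)Z(x,y)Z(y,t)\le6\theta'n^3B^2Z(s,t)=\theta Z(s,t)/n^2.$$
Lemma 2 then shows that the output is correct.

*Base case: $\ell\le\Lambda$.* Here $i+h\le L$. So $\chi(\gamma,\zeta)=1$ exactly when $\gamma$ is disjoint from $\zeta^+=\{\zeta_1,\dots,\zeta_h\}$. For a node set $C$, let $\hat\delta(C)=\sum_{\gamma\supseteq C}\delta(\gamma)$. Inclusion–exclusion and Cauchy–Schwarz give
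$$\varphi(\zeta)^2=\Big(\sum_{C\subseteq\zeta^+}(-1)^{|C|}\hat\delta(C)\Big)^2\le2^\ell\sum_{C\subseteq V}\hat\delta(C)^2=2^\ell\,\delta^TK\delta,$$
where $K(\gamma,\gamma')=2^{|\gamma\cap\gamma'|}$ and the intersection is one of node sets. This is a Gram matrix with entries at most $2^\ell$. COMPRESS with $N=\lceil2\cdot4^\ell/\theta'^2\rceil$ gives $|\varphi(\zeta)|\le\theta'm$, which implies (IV.1).

*Recursive case: $\ell>\Lambda$.* Put
$$d=\left\lceil\sqrt{\log_2(5\xi)}\right\rceil,\qquad r=2^d,\qquad D=(n^2B)^r.$$
For each $h$, split $h$ edges into $r$ consecutive blocks of at most $\lceil h/r\rceil$ edges each, allowing empty blocks. Call an $h$-edge walk *piecewise simple* if each block is a simple path.

Let $K_{h,y}(\gamma,\gamma')$ be the total weight of the piecewise simple $h$-edge walks $\zeta$ from $x$ to $y$ with $\chi(\gamma,\zeta)=\chi(\gamma',\zeta)=1$. This is a Gram matrix.

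The conditions on $\chi$ only forbid certain nodes at each position of $\zeta$. Hence $K_{h,y}(\gamma,\gamma')$ is the $(x,y)$ entry of a product of $r$ matrices, one for each block. Each row of each factor is an instance of COUNT with length at most $\lceil h/r\rceil\le L$.

Each factor is at most $Z$ entrywise. By Lemma 1, the matrix power $Z^r$ is at most $DZ$ entrywise. Compute the factors recursively with accuracy
$$\theta''=\frac{\theta'^2}{96n^3BD^2}.$$
The error in the $(x,y)$ entry of their product is at most
$$((1+\theta'')^r-1)DZ(x,y)\le\theta''D^2Z(x,y).$$

Now let $K=\sum_{h,y}K_{h,y}/U(x,y)$, omitting the nodes $y$ with $U(x,y)=0$, for which (IV.1) is trivial. The entries of $K$ lie in $[0,n^2D]$, and we know them to within $\tau=n^2D^2\theta''$. COMPRESS with $N=\lceil48n^3BD/\theta'^2\rceil$ gives
$$\delta^TK\delta\le\theta'^2m^2/(12nB).$$
Every simple path is piecewise simple. By Cauchy–Schwarz, the square of the left side of (IV.1) is at most
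$$Z(x,y)\,\delta^TK_{h,y}\delta\le Z(x,y)U(x,y)\,\delta^TK\delta\le\theta'^2m^2Z(x,y)^2.$$
This proves (IV.1).

*Running time.* A call at depth $p\ge1$ has length at most $\lceil L/r^p\rceil$. Since $r^d\ge5\xi$, the base case is reached by depth $d$.

Let $b_p$ be the value of $\log_2(1/\theta)$ at depth $p$. Then $b_0=O(\Lambda)$ and $b_{p+1}=2b_p+O(r\Lambda)$, so $b_p=O(2^pr\Lambda)$. At depth $p$, both the list sizes and the number of recursive calls made by one call are $2^{O(2^pr\Lambda)}$. Their product over $p\le d$ is
$$2^{O(2^dr\Lambda)}=(nB/\varepsilon)^{O(4^d)}.$$
The bit lengths are controlled as in Section III-B. Finally, $4^d=O(4^{\sqrt{\log_2\xi}})$. □

**Proof of Theorem 3.** Suppose first that $U$ is available. Apply Lemma 5 to every $s$ and every $\ell<n$, with all $A_p=V$, and sum over $\ell$. The result is within $\varepsilon Z(s,t)/2$ of $W(s,t)$. By Lemma 4, it approximates $Z(s,t)$ with relative error $\varepsilon$.

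To obtain $U$, we add the nodes one at a time. Let $w_p$ keep only the edges among the first $p$ nodes, and let $Z_p$ be its matrix of path sums. Every $w_p$ satisfies the hypothesis of the theorem, and $Z_1$ is the identity.

Suppose we have estimated $Z_{p-1}$. Doubling the estimates gives a matrix $U'$ with $Z_{p-1}\le U'\le3Z_{p-1}$. Let $v$ be the $p$-th node. Put $U(v,v)=1$, and for $x,y\ne v$ put
$$U(x,v)=\sum_zU'(x,z)w_p(z,v),\qquad U(v,y)=\sum_zw_p(v,z)U'(z,y),$$
$$U(x,y)=U'(x,y)+U(x,v)U(v,y).$$
The first two quantities lie between one and three times the corresponding entries of $Z_p$. A simple path from $x$ to $y$ either avoids $v$ or splits at $v$, so $U(x,y)\ge Z_p(x,y)$. Lemma 1 gives $U(x,y)\le(3+9nB)Z_p(x,y)$.

Thus $Z_p\le U\le12nBZ_p$, and we can estimate $Z_p$. After $n-1$ rounds we have estimated $Z_n=Z$. □

*Corollary 1:* Given a nonnegative rational $w$ and an integer $B\ge\beta(w)$, every $Z(s,t)$ can be computed deterministically with relative error $\varepsilon$ in time $(nB/\varepsilon)^{O(4^{\sqrt{\log_2n}})}$ times a polynomial in the input length.

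**Proof.** Scaling $w$ by $1+1/n$ multiplies each path sum by at most $e$, and hence the feedback by less than $8$. Apply Theorem 3 with $\xi=n$ and the bound $8B$. □

Some bound on the feedback is necessary, as the usual reduction from Hamiltonian path shows. Give every edge of an $m$-node digraph the weight $T=5\,m!$. Then $Z(s,t)\ge T^{m-1}$ if there is a Hamiltonian path from $s$ to $t$, and $Z(s,t)\le T^{m-1}/5$ otherwise. The feedback is $\exp(O(m^2\log m))$. Padding with isolated nodes shows that, for each fixed $c>0$, relative error $1/2$ is NP-hard to achieve on instances with feedback at most $\exp(n^c)$.

## V. Influence maximization with candidates and node values

Let $(V,w)$ be an influence graph, let $C\subseteq V$ be the set of permitted seeds, and let $c(v)\ge0$ be rational node values. Given $1\le k\le|C|$, we seek $S\subseteq C$ of size $k$ maximizing
$$f(S)=\sum_vc(v)\,ap(v,S).$$
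The valuable nodes may lie outside $C$. The optimum $\mathrm{OPT}$ can then be exponentially small, and additive estimates of $f$ do not suffice.

*Corollary 2:* In the LT model, this problem has a deterministic polynomial-time $(1-1/e)$-approximation algorithm.

**Proof.** By Proposition 1, $ap(v,S)$ is the probability that $S$ meets the random set of nodes that reach $v$. So $f$ is monotone and submodular, with $f(\emptyset)=0$.

Run the greedy algorithm [18], evaluating $f$ by Theorem 1 with $\varepsilon=1/(22k^2)$. Every evaluated set has value at most $\mathrm{OPT}$, so every estimate is within $\varepsilon\,\mathrm{OPT}$ of the truth. A round that starts from $S$ therefore gains at least $(\mathrm{OPT}-f(S))/k-2\varepsilon\,\mathrm{OPT}$. After $k$ rounds,
$$f(S)\ge\big(1-(1-1/k)^k-2k\varepsilon\big)\mathrm{OPT}.$$
The claim follows from $(1-1/k)^k\le e^{-1-1/(2k)}\le1/e-1/(11k)$. □

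## VI. Future work

Three questions remain open. First, is there a deterministic algorithm that matches the polynomial bound of Theorem 2 for all nonnegative weights? Our recursion falls short because each level squares the required accuracy. Second, do activation probabilities in the independent cascade model have a deterministic FPTAS? Our kernels use the fact that a path interacts with its past only by avoiding it, and cascades in that model lack this property. Third, can much shorter lists give useful guarantees on real networks, at a cost closer to that of LDAG?
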